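# Block Over-parameterization as an Adaptive Feature Model: Gradient Flow Learns the Eigenfunctions of a Kernel at the Optimal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal adaptive kernel of Li and Lin trains the eigenvalues of a kernel and keeps its eigenfunctions. We train both. Polynomially many basis functions are arranged in matrices of arbitrary shapes $p_j\times q_j$, and each matrix is multiplied by a trainable square matrix. For every bounded regression function, early-stopped gradient flow matches the best kernel of this family, chosen in hindsight, up to a factor $\Gamma n^{o(1)}$, where $\Gamma=\max(1,\max_j p_j/q_j)$. No estimator can avoid the factor $\Gamma$. Thus gradient flow learns every such family that can be learned at all. The proof needs no restricted isometry, incoherence, spectral gap or smoothness. The loss is the empirical squared loss plus a correction that vanishes on bounded predictors. On separable targets, learning the eigenfunctions halves the effective dimension, while the best eigenvalues in any fixed basis gain nothing.

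## 1 Introduction

A wide neural network in the lazy regime is a kernel method (Jacot et al., 2018). Its error is decided by the expansion of the target in the eigenfunctions of one fixed kernel. Networks used in practice change their features as they train. The adaptive feature model (Li et al., 2024) isolates this effect by running gradient flow on a parameterized feature map together with the output coefficients. One hopes that the flow does as well as if the right kernel had been known from the start.

Li and Lin (2024, 2025a) confirmed this when only the eigenvalues are trained, which they describe as a first step. That step requires a basis in which the target is sparse, and for some simple classes of targets no such basis exists. On the other hand, no method can compete with all kernels, since $f^*(x)f^*(x')$ is one of them.

This leaves two questions. How much freedom in the eigenfunctions can be learned from data? Does gradient flow learn that much? We answer both for feature maps trained over a block matrix algebra.

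The diagonal proof does not carry over. Its main step reduces the flow to perturbed scalar equations. Here the parameters do not commute, the singular vectors rotate, and the empirical covariance need not be close to the identity even on matrices of rank one.

### 1.1 Our Contributions

*Limitations of a fixed eigenbasis.* We exhibit a class of targets on which the diagonal oracle, in every orthonormal basis, has only the rate of the ambient dimension (Proposition 2).

*Advantages of the block adaptive kernel.*

- Theorem 3 is an oracle inequality for gradient flow with arbitrary block shapes, random design and an unknown input density. The target need only be bounded.
- Theorem 4 is a matching lower bound for all estimators. It identifies the price of not knowing the kernel as the aspect ratio $\Gamma$.
- Proposition 6 shows that the trained kernel converges to an explicit kernel determined by the target, at the same rate as the predictor.
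- The main tool, Proposition 11, is a deterministic result on fully over-parameterized matrix factorization. It allows any restricted condition number and any spectrum of the target.

### 1.2 Related Works

*Adaptive feature models.* Our flow extends that of Li and Lin (2025a), which builds on work on sparse regression (Vaškevičius et al., 2019; Zhao et al., 2022). Li and Lin (2025b) also learn the directions of Gaussian multi-index models, where the basis depends on finitely many parameters. Our benchmark is essentially their feature error measure, minimized over a family of kernels.

*Explicit regularization.* Bounds of our type are known for thresholding (Donoho and Johnstone, 1994) and for nuclear norm penalties (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2014). Argyriou et al. (2008) connect such penalties with feature learning. Our correction term combines two devices from this literature: the exact integration of the quadratic term by Koltchinskii et al., and a bound on the sup norm. Our use of the contraction inequality follows Negahban and Wainwright, and Klopp.

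*Over-parameterized matrix factorization.* Gradient flow on a matrix product is in general neither a mirror flow (Li et al., 2022) nor a nuclear norm minimizer (Li et al., 2021). Recovery from small initialization was proved under a small restricted isometry constant (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Soltanolkotabi et al., 2023) and for incoherent matrix completion (Ma and Fattahi, 2024). These results need sample sizes that are superlinear in the rank and grow with the condition number of the target, so they do not give nonparametric oracle rates. Landscape results beyond restricted isometry, such as McRae (2026), concern critical points rather than an early-stopped trajectory.

### 1.3 Notations

A matrix $Z$ has singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, padded with zeros. Its operator, Frobenius and nuclear norms are $\|Z\|$, $\|Z\|_2$ and $\|Z\|_1$. We set
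$$
\langle Z,Z'\rangle=\operatorname{Tr}Z^\top Z',\qquad \|Z\|_{(k)}^2=\sum_{i\le k}\sigma_i(Z)^2,\qquad \widetilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$
For functions, $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ are $L^2$ norms and $\|\cdot\|_n$ is the empirical $L^2$ norm. The constants $C,c$ may change from line to line. They depend only on the constants in the assumptions.

## 2 Limitations of a Fixed Eigenbasis

We observe $n$ i.i.d. samples from $y=f^*(x)+\varepsilon$ with $x\sim\mu$. For an orthonormal basis $e=(e_i)$, put
$$
\mathcal D_n(f;e)=\sum_i\min\{\langle f,e_i\rangle^2,\,1/n\}.
$$
In the sequence model with noise variance $1/n$, this is within a factor 2 of the risk of the best diagonal linear estimator. The bounds of Li and Lin (2025a), at every depth, are at least $\mathcal D_n(f^*;e)$.

**Example 1 (Separable structure).** Let $x=(x',x'')$ be uniform on $\mathbb T^d\times\mathbb T^d$. For $\alpha>0$, let $\mathcal F_{\alpha,r}$ consist of the functions
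$$
f(x)=\sum_{i=1}^r g_i(x')h_i(x''),\qquad \|f\|_{H^\alpha}\le1,\quad \|f\|_\infty\le 1,
$$
where $H^\alpha$ is the Sobolev space and the $g_i,h_i$ are unknown. Such an $f$ is described by a few functions of $d$ variables, which suggests the rate $n^{-2\alpha/(2\alpha+d)}$.

No basis detects this structure.

**Proposition 2.** For large $n$ and every orthonormal basis $e$ of $L^2(\mathbb T^{2d})$,
$$
\sup_{f\in\mathcal F_{\alpha,1}}\mathcal D_n(f;e)\ge c_{\alpha,d}\,n^{-\frac{2\alpha}{2\alpha+2d}}.
$$

A fixed Sobolev kernel already attains this rate. To improve the benchmark, the eigenfunctions must depend on the target.

## 3 Block Adaptive Kernel Regression

Let $\nu$ be a known reference probability measure. Take $N$ orthonormal functions in $L^2(\nu)$, with span $\mathcal V$, and arrange them as the entries of matrices
$$
E_j(x)\in\mathbb R^{p_j\times q_j},\qquad \sum_jp_jq_j=N,\qquad w_j:=\max(p_j,q_j).
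$$
A function $f$ has coefficient matrices $F_j=\int fE_j\,d\nu$, and those of $f^*$ are $F_j^*$. For square matrices $A_j\in\mathbb R^{p_j\times p_j}$, define
$$
\Phi_A(x)=\big(A_j^\top E_j(x)\big)_j,\qquad k_A(x,x')=\sum_j\operatorname{Tr}\big(E_j(x)^\top A_jA_j^\top E_j(x')\big). \tag{1}
$$
The integral operator of $k_A$ sends $F_j$ to $A_jA_j^\top F_j$. Each eigenvector $u$ of $A_jA_j^\top$ gives $q_j$ eigenfunctions, namely the entries of $u^\top E_j(x)$. Training $A_j$ therefore moves the eigenfunctions.

Blocks of size $1\times1$ give the diagonal adaptive kernel, and a single $N\times1$ block gives all kernels on $\mathcal V$. The block form is general in the following sense. Any algebra of operators on $\mathcal V$ that is closed under adjoints splits $\mathcal V$ into irreducible subspaces. After grouping $q_j$ equivalent subspaces of dimension $p_j$, every operator of the algebra has the form $F_j\mapsto A_jF_j$.

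The predictor is $f(x)=\sum_j\langle A_j^\top E_j(x),\beta_j\rangle$, so $F_j=A_j\beta_j$. Given a bound $B_\infty$ on the target, let $\chi(v)=\frac12(|v|-B_\infty)_+^2$ and
$$
L(f)=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\Big[\int\chi(f)\,d\nu-\frac1n\sum_{i=1}^n\chi(f(x_i))\Big]. \tag{2}
$$
The bracket uses no labels and is zero when $\|f\|_\infty\le B_\infty$. It has mean zero when $\mu=\nu$. It replaces the sampled contribution of the spikes of $f$ by their integral. We train by
$$
\dot\beta_j=-\nabla_{\beta_j}L,\quad \beta_j(0)=0;\qquad \dot A_j=-w_j^{-1}\nabla_{A_j}L, \tag{3}
$$
and write $f_t$ for the predictor at time $t$. When all $p_j\le q_j$, the factors $w_j^{-1}$ simply express the gradient for the Hilbert–Schmidt norm of operators on $\mathcal V$.

**Assumption 1.** The density $d\mu/d\nu$ exists and lies in $[C_{\rm den}^{-1},C_{\rm den}]$. Moreover, $\sup_x\|E_j(x)\|^2\le C_{\rm eigf}\,n\,w_j$ for all $j$.

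For a uniformly bounded system, the second condition holds whenever $\min(p_j,q_j)\le n$. For scalar blocks, it allows eigenfunctions as large as $\sqrt n$, such as wavelets.

**Assumption 2.** We have $\|f^*\|_\infty\le B_\infty$. Given $x$, the noise is centered and $\sigma_0^2$-sub-Gaussian.

Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$ in $L^2(\nu)$. Define
$$
\begin{aligned}
\mathcal O_n(f)&=\frac1n+\|f-P_{\mathcal V}f\|_\nu^2+\sum_{j,i}\min\Big\{\sigma_i(F_j)^2,\frac{q_j}n\Big\},\\
\mathcal R_n(f)&=\frac1n+\|f-P_{\mathcal V}f\|_\nu^2+\sum_{j,i}\min\Big\{\sigma_i(F_j)^2,\frac{w_j}n\Big\}.
\end{aligned}
$$
The quantity $\mathcal O_n$ is the error of the best kernel in hindsight. Indeed, by the Eckart–Young theorem it is the minimum of $\operatorname{dist}(f,W)^2+(1+\dim W)/n$ over all kernels (1) and all sums $W\subseteq\mathcal V$ of their leading eigenspaces. Clearly
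$$
\mathcal O_n\le\mathcal R_n\le\Gamma\,\mathcal O_n,\qquad \Gamma:=\max_j w_j/q_j .
$$

**Theorem 3.** Under Assumptions 1 and 2, there are constants $C_0,C$ with the following property. Let $n\ge2$ and
$$
\ell\ge C_0\ln(nN),\qquad \Upsilon=\lceil\ell^{14\ln\ell}\rceil,\qquad T=\sqrt n/\Upsilon .
$$
Start (3) from any matrices satisfying $e^{-2\ell}I\preceq A_j(0)A_j(0)^\top\preceq e^{-\ell}I$. Then, with probability at least $1-2n^{-2}$,
$$
\|f_T-f^*\|_\mu^2\le C\,\Upsilon^3\,\mathcal R_n(f^*). \tag{4}
$$

The constants do not depend on the number or shapes of the blocks. If $N$ is polynomial in $n$ and $\ell\asymp\ln n$, then $\Upsilon=\exp(O((\ln\ln n)^2))=n^{o(1)}$.

### 3.1 The Price of Learning the Kernel

We measure the difficulty of a family by
$$
\mathrm{Price}_n=\inf_{\hat f}\ \sup_{\|f^*\|_\infty\le B_\infty}\frac{\mathbb E\|\hat f-f^*\|_\mu^2}{\mathcal O_n(f^*)},
$$
where the infimum is over all estimators.

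**Theorem 4.** Let $\mu=\nu$, let the noise be standard Gaussian, and let the entries of all $E_j$ be bounded by a constant. There is $c>0$ such that the following hold for $n\ge64$.

1. Let $r_j\le\min(p_j,q_j)$ be ranks with $1\le m:=\sum_jr_jw_j\le cn/\ln n$. There is a prior on functions bounded by $B_\infty$ under which every estimator has Bayes risk at least $m/(64n)$, while
$$
\mathbb E\,\mathcal R_n(f^*)\le \frac{3m}n,\qquad \mathbb E\,\mathcal O_n(f^*)\le \frac3n\sum_jr_jq_j .
$$
2. If all $w_j\le cn/\ln n$, then
$$
\Gamma/192\le\mathrm{Price}_n\le C\Upsilon^3\,\Gamma .
$$
The upper bound is attained by $f_T$ clipped to $[-B_\infty,B_\infty]$.

By part 1, $\mathcal R_n$ has the right order for every pattern of ranks. By part 2, a family of polynomial size can be learned at price $n^{o(1)}$ if and only if $\Gamma=n^{o(1)}$, and gradient flow then learns it. The reason for this threshold is that a direction $u$ costs $p_j$ parameters to learn, while the oracle already pays $q_j$ parameters to use it.

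### 3.2 Discussions

#### 3.2.1 Benefits of Block Over-parameterization

Return to Example 1. Let $\phi_0=1$. For $a\ge1$, let $\phi_a$ be the vector of real Fourier basis functions on $\mathbb T^d$ with frequencies $2^{a-1}\le|k|_\infty<2^a$. Use the blocks
$$
E_{a,a'}(x)=\phi_a(x')\phi_{a'}(x'')^\top,\qquad 2^a,2^{a'}<2n^{1/d}.
$$

**Corollary 5.** Let $\alpha>0$ and $1\le r\le n$, and let the input density be bounded above and away from zero. Take $\ell\asymp\ln n$ in Theorem 3. For each $f^*\in\mathcal F_{\alpha,r}$, with probability at least $1-2n^{-2}$,
$$
\|f_T-f^*\|_\mu^2\le n^{o(1)}\,(r/n)^{\frac{2\alpha}{2\alpha+d}} .
$$

The flow is given neither $\alpha$ nor $r$. The exponent is minimax optimal, because the class contains the functions of $x'$ alone. Compared with Proposition 2, the dimension drops from $2d$ to $d$.

Noisy matrix completion is the case of a single block $E_1(a,b)=\sqrt{pq}\,e_ae_b^\top$. For a bounded $p\times q$ matrix of rank $r$ and $n\ge\min(p,q)$, the bound (4) is $C\Upsilon^3r\max(p,q)/n$. Neither the coherence nor the condition number of the matrix appears.

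#### 3.2.2 Learning the Eigenfunctions

Let $k^*$ be the kernel (1) with $A_jA_j^\top=(F_j^*F_j^{*\top}/w_j)^{1/2}$. Its eigenfunctions come from the left singular vectors of the target. If $\Gamma=1$, its eigenspaces with eigenvalue at least $n^{-1/2}$ attain $\mathcal O_n(f^*)$, so $k^*$ is an oracle kernel for all $n$ at once.

**Proposition 6.** On the event of Theorem 3:

- *Signal components:* $\|k_{A(T)}-k^*\|_{L^2(\nu\otimes\nu)}^2\le C\Upsilon^3\mathcal R_n(f^*)$.
- *Noise components:* at most $2\Upsilon n\mathcal R_n(f^*)$ eigenvalues of $k_{A(T)}$ exceed $e^{-\ell/2}$.

#### 3.2.3 The Uncorrected Loss

The correction in (2) handles low-rank functions that are concentrated on tiny sets. It can be dropped when such functions do not occur.

**Proposition 7.** In the setting of Theorem 3, remove the bracket from (2). Then (4) holds with probability at least $1-3n^{-2}-\Upsilon^{-1}$ under either of the following conditions:

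- (a) $\sup_x\sum_j\|E_j(x)\|_2^2\le n/\ell^2$.
- (b) For some $b\ge1$, we have $\sup_x\|E_j(x)\|^2\le b\,w_j$ for all $j$, and $b\,(n\mathcal R_n(f^*))^2\le n/\Upsilon^3$.

Condition (a) covers Example 1 for $\alpha>d/2$, if one keeps only the shells with $2^{ad}\le c\sqrt n/\ell$. Condition (b) is the block version of the assumptions of Li and Lin (2025a), which give $b=O(1)$ and $n\mathcal D_n\le n^{1/2-c}$.

#### 3.2.4 Choice of the Stopping Time and Initialization

Neither choice depends on $f^*$ beyond the bound $B_\infty$. Taking $\ell=\ln^2(nN)$ avoids the need to know $C_0$ when $n$ is large, and $\Upsilon$ is still $n^{o(1)}$ for polynomial $N$. The initial eigenvectors within each block are arbitrary.

#### 3.2.5 Comparison with Previous Works

- **Assumptions.** Theorem 3 does not require uniformly bounded eigenfunctions, summable coefficients, or orthonormality under the input distribution. Li and Lin (2025a) use all three.
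- **Depth.** Their bound contains a term caused by large initial eigenvalues, which extra layers reduce. With a small initialization this term is absent. We do not analyze deeper flows.
- **Limitations.** We use finitely many features, continuous time and a small initialization. The factor $\Upsilon^3$ is enormous at practical sample sizes, so our results concern exponents. We do not know whether it can be made polylogarithmic, or whether the correction in (2) can always be dropped.

## 4 Proofs

This section proves Theorem 3. The other results are proved in Appendix A.

Instead of following individual coordinates, we follow volumes under the linear map that propagates the parameters. Because $\beta(0)=0$, this map and its inverse both stay bounded. A large gradient that remained nearly constant would expand some volume beyond that bound, so a large gradient forces the loss to decrease. The resulting decay of the error in turn limits how many directions can grow.

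### 4.1 Explicit Form of the Gradient Flow

Repeat block $j$ exactly $w_j$ times along a diagonal. For $f\in\mathcal V$, set
$$
\Theta_f=\bigoplus_jI_{w_j}\otimes\frac{F_j}{\sqrt{w_j}},\qquad E(x)=\bigoplus_jI_{w_j}\otimes\frac{E_j(x)}{\sqrt{w_j}},
$$
$$
A=\bigoplus_jI_{w_j}\otimes A_j,\qquad B=\bigoplus_jI_{w_j}\otimes\frac{\beta_j}{\sqrt{w_j}} .
$$
The matrices $\Theta_f$ form a subspace $\mathcal T\subseteq\mathbb R^{\bar p\times\bar q}$, where $\bar p+\bar q\le2N^2$. We have $E(x)\in\mathcal T$ and
$$
f(x)=\langle E(x),\Theta_f\rangle,\quad \|\Theta_f\|_2=\|f\|_\nu,\quad \operatorname{rank}\Theta_f=\sum_jw_j\operatorname{rank}F_j,\quad \|E(x)\|^2\le C_{\rm eigf}\,n .
$$

Let $[v]$ denote $v$ clipped to $[-B_\infty,B_\infty]$. Define the Huber function
$$
H_\tau(v)=\tfrac12\min(|v|,\tau)^2+\tau(|v|-\tau)_+ .
$$
Then $v^2/2-\chi(v)=H_{B_\infty}(v)$, $H_{B_\infty}'(v)=[v]$ and $\chi'(v)=v-[v]$. As a function on $\mathcal T$, the loss has negative gradient
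$$
R(\Theta_f)=\frac1n\sum_i\big(y_i-[f(x_i)]\big)E(x_i)-\int(f-[f])E\,d\nu . \tag{5}
$$
Its $j$-th block is $-w_j^{-1/2}\nabla_{F_j}L$. Hence, with $\Theta_t=A_tB_t=\Theta_{f_t}$ and $R_t=R(\Theta_t)$, the flow (3) becomes
$$
\dot A=R_tB^\top,\qquad \dot B=A^\top R_t,\qquad B_0=0,\qquad e^{-2\ell}I\preceq A_0A_0^\top\preceq e^{-\ell}I. \tag{6}
$$
Put $U=\binom{A}{B^\top}$ and $L_t=L(\Theta_t)$. Direct computation and the Cauchy–Schwarz inequality give
$$
\dot U=\widetilde R_tU,\qquad \dot L_t=-\|\dot U_t\|_2^2,\qquad \|U_t-U_s\|_2^2\le(t-s)(L_s-L_t). \tag{7}
$$
Since $H_{B_\infty}\ge0$ and $\chi(v)\ge v^2/4-B_\infty^2/2$, we also have
$$
L(0)-\inf L\le\|y\|_n^2\sup_x\|E(x)\|_2^2+B_\infty^2 . \tag{8}
$$
The map $R$ is Lipschitz, so (7) and (8) show that the flow exists for all time.

### 4.2 Component Partition

Let $f^\circ\in\mathcal V$ keep the singular values of each $F_j^*$ that are at least $\sqrt{w_j/n}$. Put
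$$
V=\Theta_{f^\circ},\qquad m=\lceil n\mathcal R_n(f^*)\rceil,\qquad M=\Upsilon m,\qquad \zeta=\ell\sqrt{M/n}.
$$
Then
$$
\operatorname{rank}V\le m,\qquad \|f^*-f^\circ\|_\nu^2\le m/n\le 2\mathcal R_n(f^*). \tag{9}
$$
The matrices with at most $M$ components of appreciable size form the set
$$
\mathcal C_M=\{\Theta\in\mathcal T:\ \|\Theta\|_2\le e^\ell,\ \sigma_{M+1}(\Theta)\le e^{-\ell/2}\}.
$$
We will show that the flow stays in $\mathcal C_M$ until time $T$.

### 4.3 Concentrations

Throughout, $C_0$ is taken large enough. The constants $C$ do not depend on it.

**Lemma 8.** Let $(x_i,\eta_i)$ be i.i.d., with $\eta_i$ centered and sub-Gaussian given $x_i$. Then
$$
\mathbb E\Big\|\frac1n\sum_i\eta_iE(x_i)\Big\|^\ell\le(C\ell/\sqrt n)^\ell .
$$

*Proof.* Orthonormality gives $\int E_jE_j^\top d\nu=q_jI$ and $\int E_j^\top E_j\,d\nu=p_jI$. By Assumption 1, the matrix $X=\eta\widetilde E_j(x)/\sqrt{w_j}$ therefore satisfies $\mathbb EX^r\preceq r!\,C^rn^{(r-2)/2}I$ for $r\ge2$. Apply (B1) from Appendix B and sum over the blocks. For $u\ge1$, the norm in the statement exceeds $Cu/\sqrt n$ with probability at most $2Ne^{-u}$. Integrate this tail and use $2N\le e^\ell$. ∎

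**Lemma 9.** With probability at least $1-e^{-\ell}$, every $z\in\mathbb R^n$ satisfies
$$
\Big\|\frac1n\sum_iz_iE(x_i)\Big\|_{(M)}\le C\big(\|z\|_n+\zeta\|z\|_\infty\big).
$$

*Proof.* Let $\mathcal G=\{g\in\mathcal V:\|g\|_\nu\le1,\ \|\Theta_g\|_1\le\sqrt M\}$. The norm $\|Z\|_{(M)}$ is the maximum of $\langle Z,Z'\rangle$ over matrices $Z'$ of rank at most $M$ with $\|Z'\|_2\le1$.

The orthogonal projection onto $\mathcal T$ is an average of maps $Z'\mapsto OZ'O'$ with orthogonal $O,O'$, obtained by changing the signs of blocks and permuting their copies. It thus contracts the Frobenius and nuclear norms. Therefore
$$
\Big\|\frac1n\sum_iz_iE(x_i)\Big\|_{(M)}\le\sup_{g\in\mathcal G}\frac1n\sum_iz_ig(x_i). \tag{10}
$$

Take $\tau=1/\zeta$. The function $H_\tau$ is $\tau$-Lipschitz. By (B4) and Lemma 8 with random signs,
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_iH_\tau(g(x_i))-\int H_\tau(g)\,d\mu\Big|^\ell\le\big(4\tau\sqrt M\,C\ell/\sqrt n\big)^\ell=(4C)^\ell .
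$$
Also $\int H_\tau(g)\,d\mu\le C_{\rm den}/2$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$
\sup_{g\in\mathcal G}\frac1n\sum_iH_\tau(g(x_i))\le C. \tag{11}
$$
On this event, $\min(|g|,\tau)$ has empirical $L^2$ norm at most $C$, and $(|g|-\tau)_+$ has empirical mean at most $C\zeta$. These two functions sum to $|g|$, so (10) gives the claim. ∎

**Lemma 10.** With probability at least $1-e^{-\ell}$, for all $f,f'$ in $\{f:\Theta_f\in\mathcal C_{2M}\}\cup\{f^*\}$, the function $z=[f']-[f]$ satisfies
$$
\|z\|_\mu\le2\|z\|_n+C\zeta,\qquad \|z\|_n\le2\|z\|_\mu+C\zeta .
$$

*Proof.* Let $\Theta_f\in\mathcal C_{2M}$, and delete its singular values that are at most $e^{-\ell/2}$. The result lies in $\mathcal T$, and $f$ changes by at most $1/(2n)$ in sup norm. The remaining block ranks satisfy $\sum_jr_jw_j\le2M$, which leaves at most $(N+1)^{2M}$ patterns.

For a given pattern, factor each $F_j$ into a $p_j\times r_j$ matrix and an $r_j\times q_j$ matrix. The factors have at most $4M$ entries in total, each bounded by $e^\ell$. Rounding them to multiples of $e^{-3\ell}$ changes $f$ by at most another $1/(2n)$.

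We obtain a $1/n$-net in sup norm of size at most $e^{CM\ell}$, to which we add $f^*$. Apply (B3) to $z^2\le4B_\infty^2$ for every pair in the net, with $u$ a large multiple of $M\ell$. Since clipping is 1-Lipschitz, the bounds extend from the net to all pairs. ∎

### 4.4 Proof of Theorem 3

The following proposition is deterministic. It is proved in Section 4.5.

**Proposition 11 (Shrinkage dynamics).** For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $L$ be continuously differentiable on a subspace $\mathcal T\subseteq\mathbb R^{\bar p\times\bar q}$, with $R=-\nabla L$. Let (6) hold on $[0,T]$, with $\Theta_t\in\mathcal T$. Let $m\ge1$ be an integer, and let $V\in\mathcal T$ have rank at most $m$. Put
$$
M=\lceil\ell^{14\ln\ell}\rceil\, m,\qquad \delta=\sqrt m/T .
$$
Suppose that $\ell\ge C_\kappa\ln\Omega$ for some
$$
\Omega\ge\max\{\bar p+\bar q,\ m,\ T,\ L(0)-\inf L,\ \|V\|_2,\ \|R(V)\|\}.
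$$
Suppose also that, for all $\Theta,\Theta'\in\mathcal C_M$,
$$
\|\Theta'-\Theta\|_2^2\le\kappa\big(L(\Theta')-L(\Theta)+\langle R(\Theta),\Theta'-\Theta\rangle\big)+\delta^2, \tag{H1}
$$
$$
\|R(\Theta')-R(\Theta)\|_{(M)}\le\kappa\|\Theta'-\Theta\|_2+\delta, \tag{H2}
$$
$$
\|R(V)\|_{(M)}\le\delta . \tag{H3}
$$
Then, for $0<t\le T$,
$$
\|\Theta_t-V\|_2\le C_\kappa\sqrt M/t,\qquad \sigma_{M+1}(A_tA_t^\top)\le e^{-\ell/2}.
$$

To apply it, let $\xi=\frac1n\sum_i\varepsilon_iE(x_i)$. We work on the event where Lemmas 9 and 10 hold, $\|\xi\|\le C\ell/\sqrt n$, and $\|y\|_n\le Cn$. By Lemma 8 and Markov's inequality, this event has probability at least $1-3e^{-\ell}-n^{-2}\ge1-2n^{-2}$. By (5) and (8), we may take $\Omega=C(nN)^4$.

Here $\delta=\Upsilon\sqrt{m/n}=\zeta\sqrt\Upsilon/\ell$, which exceeds any given multiple of $\zeta$ when $C_0$ is large. It therefore suffices to verify (H1)–(H3) with $C\zeta$ in place of $\delta$.

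For $f,f'$ as in Lemma 10, write
$$
z=[f']-[f],\qquad \bar z=f'-f-z .
$$
Then $|z|,|\bar z|\le|f'-f|$ and $|z|\le2B_\infty$.

*Condition (H1).* A convex function $\varphi$ with 1-Lipschitz derivative satisfies
$$
\varphi(v')-\varphi(v)-\varphi'(v)(v'-v)\ge\tfrac12\big(\varphi'(v')-\varphi'(v)\big)^2 .
$$
Apply this to $H_{B_\infty}$ and to $\chi$. The expression multiplied by $\kappa$ in (H1) is then at least $\frac12\|z\|_n^2+\frac12\|\bar z\|_\nu^2$. By Lemma 10,
$$
\|f'-f\|_\nu^2\le C\|z\|_n^2+2\|\bar z\|_\nu^2+C\zeta^2 ,
$$
which proves (H1).

*Condition (H2).* By (5), $R(\Theta_f)-R(\Theta_{f'})$ equals
$$
\frac1n\sum_iz(x_i)E(x_i)+\int\bar zE\,d\nu . \tag{12}
$$
Apply Lemmas 9 and 10 to the sum and Bessel's inequality to the integral. The $(M)$-norm of (12) is at most $C\|f'-f\|_\nu+C\zeta$.

*Condition (H3).* The matrix $R(V)-\xi$ is (12) with $f=f^\circ$ and $f'=f^*$. By (9), its $(M)$-norm is at most $C\zeta$. Also $\|\xi\|_{(M)}\le\sqrt M\|\xi\|\le C\zeta$.

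Proposition 11 now gives
$$
\|f_T-f^\circ\|_\nu^2\le CM/T^2=C\Upsilon^3m/n .
$$
Together with (9) and the bound on the density, this proves (4). ∎

### 4.5 Matrix Dynamics

We now prove Proposition 11. In this subsection $C$ depends only on $\kappa$. By the choice of $C_\kappa$, we may assume that $\ell$ exceeds any such constant and that $e^{\ell}$ exceeds any fixed power of $\Omega$.

By (7), $\|U_t\|_2\le2\Omega$. Hence $\|\Theta_t\|_2\le2\Omega^2\le e^\ell$ on $[0,T]$.

*Conservation quantities.* Define the propagator by $\dot\Psi_t=\widetilde R_t\Psi_t$ and $\Psi_0=I$, so that $U_t=\Psi_tU_0$. Let $J=\operatorname{diag}(I_{\bar p},-I_{\bar q})$. Since $\widetilde R_tJ=-J\widetilde R_t$, we have $\Psi_t^\top J\Psi_t=J$. In particular,
$$
A_t^\top A_t-B_tB_t^\top=A_0^\top A_0 . \tag{13}
$$

**Lemma 12 (Volumes).** Let $0\le s\le t\le T$, and let $Y$ have $k$ orthonormal columns. Put $Y_t=\Psi_t\Psi_s^{-1}Y$ and $v_t=\frac12\ln\det Y_t^\top Y_t$. Let $\Pi_t$ be the orthogonal projection onto the range of $Y_t$. Then
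$$
v_t\le3k\ell,\qquad \dot v_t=\operatorname{Tr}(\widetilde R_t\Pi_t),\qquad \dot\Pi_t=\Pi_t^\perp\widetilde R_t\Pi_t+\Pi_t\widetilde R_t\Pi_t^\perp .
$$
Moreover, every $\bar p\times\bar q$ matrix $Z$ satisfies
$$
\|\widetilde Z\Pi_t\|_2\le\sqrt2\,\|Z\|_{(k)},\qquad |\operatorname{Tr}(\widetilde Z\Pi_t)|\le\sqrt{2k}\,\|Z\|_{(k)} .
$$

*Proof.* From $\Psi_t^\top J\Psi_t=J$ we get $\Psi_t^{-1}=J\Psi_t^\top J$ and $\Psi_tJ\Psi_t^\top=J$. The first $\bar p$ columns of $\Psi_t$ are $U_tA_0^{-1}$. Hence
$$
\Psi_t\Psi_t^\top+J=\Psi_t(I+J)\Psi_t^\top=2U_tA_0^{-1}A_0^{-\top}U_t^\top .
$$
It follows that $\|\Psi_t^{-1}\|^2=\|\Psi_t\|^2\le1+8\Omega^2e^{2\ell}\le e^{3\ell}$. Thus $\|\Psi_t\Psi_s^{-1}\|\le e^{3\ell}$, which bounds $v_t$.

The two derivatives follow from $\dot Y_t=\widetilde R_tY_t$ and $\Pi_t=Y_t(Y_t^\top Y_t)^{-1}Y_t^\top$. The last two bounds hold because the singular values of $\widetilde Z$ are those of $Z$, each taken twice. ∎

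The equation for $\Pi_t$ is the subspace flow of Oja (1989).

Let $T_*>0$ be the largest time in $[0,T]$ such that $\sigma_M(\Psi_t)\le e^{\ell/4}$ for all $t\le T_*$. On this interval $\sigma_M(U_t)\le e^{-\ell/4}$. Both $A_tA_t^\top$ and $\Theta_t$ are submatrices of $U_tU_t^\top$, so
$$
\sigma_{M+1}(A_tA_t^\top)\le e^{-\ell/2}\quad\text{and}\quad\Theta_t\in\mathcal C_M\qquad(t\le T_*). \tag{14}
$$

For $\gamma,\tau_0>0$, call a time $s$ *$(\gamma,\tau_0)$-slow* if $s+\tau_0\le T_*$ and
$$
L_s-L_t\le\gamma(t-s)\qquad\text{for all }t\in[s,s+\tau_0].
$$
At such a time, (7) gives
$$
\|\dot U_s\|_2^2\le\gamma,\qquad \|U_t-U_s\|_2\le\sqrt\gamma\,(t-s)\quad(s\le t\le s+\tau_0). \tag{15}
$$
This is the "improve or localize" principle of Jin et al. (2018). The next lemma uses it to control many unstable directions at once.

**Lemma 13 (Gradient at a slow time).** If $s$ is $(\gamma,\tau_0)$-slow, then
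$$
\|R_s\|_{(m)}^2\le M^{1/3}\gamma^{2/3}+M/\tau_0^2 .
$$

*Proof.* We may assume that $R_s\ne0$. Write $\sigma_i=\sigma_i(R_s)$.

*Stage 1: Choosing a scale.* For $j\ge0$, let
$$
a_j=2^{2^j-1},\qquad k_j=\lfloor m/a_j\rfloor,\qquad S_j=\|R_s\|_{(k_j)}^2 .
$$
Then $a_{j+1}=2a_j^2$, and $S_j=0$ for large $j$. Let $j$ be the first index with $S_{j+1}\le\ell^{-3}S_j$, and put $S=S_j>0$. Since $k_j\ge1$, we have $2^j\le1+\log_2m\le\ell$. Hence $S_0\le\ell^{3\log_2\ell}S$.

For large $\ell$, we have $\ell^{4+3\log_2\ell}\le(M/m)^{1/3}$. It is therefore enough to prove
$$
S\le\ell^4\big(m^{1/3}\gamma^{2/3}+m/\tau_0^2\big). \tag{16}
$$
We may assume that $S>\ell^4m/\tau_0^2$. In particular, $\delta^2\le S/\ell^4$.

Because $\sum_{i\le m}1/i\le\ell$, there is $k\le k_j$ such that $h=\sigma_k$ satisfies
$$
kh^2\ge S/\ell,\qquad\text{and hence}\qquad h^2\ge Sa_j/(\ell m).
$$
Split the singular value decomposition as $R_s=R'+R''$, where $R'$ contains the first $k_{j+1}$ terms. Since $m/a_{j+1}<k_{j+1}+1\le k_j$,
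$$
\|R'\|_2^2\le S/\ell^3,\qquad \|R''\|^2\le\frac S{k_{j+1}+1}\le\frac{2Sa_j^2}m .
$$
Set $\tau=12\ell/h$. The preceding bounds give
$$
\tau\le12\ell^{3/2}\sqrt{m/S}\le\tau_0,\qquad \|R''\|\,\tau^2\le C\ell^3\sqrt{m/S}. \tag{17}
$$
Let $D=\max_{s\le t\le s+\tau}\|\Theta_t-\Theta_s\|_2$.

*Stage 2: The predictor must move.* Apply Lemma 12 with $Y$ formed by the top $k$ eigenvectors of $\widetilde R_s$. Then $\operatorname{Tr}(\widetilde R_s\Pi_s)\ge kh$. Put
$$
G_t=\widetilde R_t-\widetilde R_s,\qquad g=\sqrt2(\kappa D+\delta).
$$
By (H2) and (14), $\|G_t\Pi_t\|_2\le g$ on $[s,s+\tau]$. With $X_t=\Pi_t^\perp\widetilde R_s\Pi_t$, we get
$$
\frac d{dt}\operatorname{Tr}(\widetilde R_s\Pi_t)=2\|X_t\|_2^2+2\langle X_t,G_t\Pi_t\rangle\ge-g^2/2 .
$$
Thus $\dot v_t\ge kh-\tau g^2/2-\sqrt k\,g$ on this interval. On the other hand, $v_s=0$ and $v_{s+\tau}\le3k\ell=\tau kh/4$. Comparing the two bounds gives
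$$
\tfrac34kh^2\le6\ell g^2+\sqrt k\,hg\le7\ell g^2+\tfrac14kh^2 .
$$
Consequently,
$$
S\le\ell kh^2\le C\ell^2(D^2+\delta^2). \tag{18}
$$

*Stage 3: The predictor cannot move far.* Choose $t$ attaining $D$. Put $Z=\Theta_t-\Theta_s$, $A'=A_t-A_s$ and $B'=B_t-B_s$, so that
$$
Z=A'B_s+A_sB'+A'B' .
$$
Since $L_t\le L_s$, condition (H1) gives $D^2\le\kappa\langle R_s,Z\rangle+\delta^2$.

The matrix $R''$ is obtained from $R_s$ by an orthogonal projection on the left, and also by one on the right. Therefore
$$
\|R''B_s^\top\|_2^2+\|A_s^\top R''\|_2^2\le\|\dot U_s\|_2^2\le\gamma .
$$
Also $\|A'B'\|_1\le\frac12\|U_t-U_s\|_2^2$. By (15) and (17),
$$
\langle R'',Z\rangle\le\gamma\tau+\tfrac12\|R''\|\gamma\tau^2\le C\ell^3\gamma\sqrt{m/S}.
$$
For the other part, $\langle R',Z\rangle\le D\sqrt{S/\ell^3}$. It follows that
$$
D^2\le CS/\ell^3+C\ell^3\gamma\sqrt{m/S}.
$$

Substituting in (18) gives $S\le CS/\ell+C\ell^5\gamma\sqrt{m/S}$. For large $\ell$, this implies $S^{3/2}\le\ell^6\gamma\sqrt m$, which proves (16). ∎

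Next, define
$$
\Delta_t=V-\Theta_t,\qquad \rho_t=\|\Delta_t\|_2,\qquad \mathcal E_t=L_t-L(V)+4\kappa\delta^2 .
$$
The function $\mathcal E_t$ is nonincreasing. For $t\le T_*$ we have $\sigma_{2M+1}(\Delta_t)\le e^{-\ell/2}$. By (H3), the trace inequality in (B5), and $\delta\ge1/\Omega$,
$$
|\langle R(V),\Delta_t\rangle|\le\sqrt2\,\delta\rho_t+\Omega^2e^{-\ell/2}\le\sqrt2\,\delta\rho_t+\delta^2 .
$$
Note that $V\in\mathcal C_M$. Applying (H1) to the pairs $(V,\Theta_t)$ and $(\Theta_t,V)$ gives
$$
\frac{\rho_t^2}{2\kappa}+\delta^2\le\mathcal E_t\le\langle R_t,\Delta_t\rangle+5\kappa\delta^2\qquad(t\le T_*). \tag{19}
$$

**Lemma 14 (Error at a slow time).** If $s$ is $(\gamma,\tau_0)$-slow, then
$$
\mathcal E_s\le C\omega^2,\qquad\text{where }\ \omega^2=M^{1/3}\gamma^{2/3}+M/\tau_0^2 .
$$

*Proof.* We omit the index $s$. Let $a=(\gamma/M)^{1/3}$. Then $Ma^2\le\omega^2$, and also $\delta\le\omega$. Let $P$ and $P'$ be the spectral projections of $AA^\top$ and $A^\top A$ for the interval $[0,a]$, so that $PA=AP'$. Decompose
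$$
\Delta=(I-P)\Delta+PV-P\Theta .
$$

For the first term, (15) gives $\|(I-P)R\|_2^2\le\|A^\top R\|_2^2/a\le Ma^2$. Its inner product with $R$ is thus at most $\omega\rho$.

For the second term, (13) gives $BB^\top\preceq A^\top A$. Hence $\Theta\Theta^\top\preceq(AA^\top)^2$ and $\|P\Theta\|\le a$. If $Q$ projects onto the row space of $V$, then $PV=P\Delta Q+P\Theta Q$. So $PV$ has rank at most $m$ and Frobenius norm at most $\rho+\sqrt m\,a$. By Lemma 13, $\langle R,PV\rangle\le\omega(\rho+\omega)$.

For the third term, (14) gives
$$
\|P'B\|_2^2\le\operatorname{Tr}(P'A^\top A)\le Ma+\Omega e^{-\ell/2}\le Ma+\delta .
$$
Therefore
$$
|\langle R,P\Theta\rangle|=|\langle A^\top R,P'B\rangle|\le\sqrt{Ma^3(Ma+\delta)}\le2\omega^2 .
$$

Adding the three bounds and using (19), we find $\mathcal E\le2\omega\sqrt{2\kappa\mathcal E}+C\omega^2$. This proves the lemma. ∎

*Proof of Proposition 11.* We first bound the error on $(0,T_*]$, and then show that $T_*=T$.

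*Shrinking the error.* Fix $0<t\le T_*$ and put $\gamma=4\mathcal E_{t/2}/t>0$. Let $s$ minimize $\mathcal E_r+\gamma r$ over $r\in[t/2,t]$. Then $\gamma(s-t/2)\le\mathcal E_{t/2}$, so $s\le3t/4$. By minimality, $s$ is $(\gamma,t/4)$-slow. Lemma 14 and Young's inequality give
$$
\mathcal E_t\le\mathcal E_s\le C(M/t^2)^{1/3}\mathcal E_{t/2}^{2/3}+CM/t^2\le\tfrac18\mathcal E_{t/2}+CM/t^2 .
$$
In other words, $t^2\mathcal E_t\le\frac12(t/2)^2\mathcal E_{t/2}+CM$. The supremum of $t^2\mathcal E_t$ over $(0,T_*]$ is finite, so it is at most $2CM$. By (19),
$$
\rho_t\le C\sqrt M/t\qquad(0<t\le T_*). \tag{20}
$$

*Bounding the number of growing directions.* If $M>\bar p+\bar q$, then $T_*=T$ by definition. Otherwise, apply Lemma 12 with $s=0$ and with $Y$ formed by the top $M$ right singular vectors of $\Psi_{T_*}$. By (H2) and (H3),
$$
M\ln\sigma_M(\Psi_{T_*})\le v_{T_*}\le\sqrt{2M}\int_0^{T_*}(\kappa\rho_t+2\delta)\,dt .
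$$
Use $\rho_t\le3\Omega^2$ for $t\le\Omega^{-2}$, and (20) afterwards. Since $\delta T\le\sqrt M$, the integral is at most $C\sqrt M\ln\Omega$. Hence
$$
\ln\sigma_M(\Psi_{T_*})\le C\ln\Omega\le\ell/8 .
$$
By continuity and the definition of $T_*$, this forces $T_*=T$. The proposition now follows from (14) and (20). ∎

## Appendix A. Other Proofs

### A.1 Proof of Proposition 2

Let $K=\lfloor n^{1/(2\alpha+2d)}\rfloor$. Let $\phi$ be the vector of the $p=(2K+1)^d$ real Fourier basis functions with frequencies $|k|_\infty\le K$. For independent uniform sign vectors $\eta,\eta'$, put
$$
f(x)=\frac a{\sqrt n}\,\big(\eta^\top\phi(x')\big)\big(\eta'^\top\phi(x'')\big).
$$
For a small constant $a\le1/4$, we have $\|f\|_{H^\alpha}\le1$. Hoeffding's inequality on a polynomially fine grid gives $\|f\|_\infty\le Cp\ln n/\sqrt n=o(1)$ with probability tending to one.

Each coefficient $\theta_i=\langle f,e_i\rangle$ has the form $a\,\eta^\top Z_i\eta'/\sqrt n$, where $\|Z_i\|_2\le1$ and $\sum_i\|Z_i\|_2^2=p^2$. Two applications of Khintchine's inequality give $\mathbb E\theta_i^4\le9(\mathbb E\theta_i^2)^2$. Since $\min(\theta^2,1/n)\ge\theta^2-n\theta^4$,
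$$
\mathbb E\,\mathcal D_n(f;e)\ge(1-9a^2)\,a^2p^2/n .
$$
We always have $\mathcal D_n(f;e)\le a^2p^2/n$. Hence $\mathcal D_n(f;e)\ge a^2p^2/(4n)$ with probability at least $1/4$, and some such $f$ lies in $\mathcal F_{\alpha,1}$. Finally, $p^2/n\asymp n^{-2\alpha/(2\alpha+2d)}$. ∎

### A.2 Proof of Theorem 4

We use Assouad's method. From $E_j$, select the first $r_j$ rows if $p_j\le q_j$, and the first $r_j$ columns otherwise. This gives orthonormal functions $e_1,\dots,e_m$. For uniform signs $\eta$, let
$$
g_\eta=\frac1{2\sqrt n}\sum_{i\le m}\eta_ie_i,\qquad f^*=[g_\eta].
$$
At each $x$, the variable $g_\eta(x)$ is sub-Gaussian with variance proxy $v=Cm/n$. Thus, for small $c$,
$$
\mathbb E\|g_\eta-f^*\|_\nu^2\le4v\,e^{-B_\infty^2/(2v)}\le n^{-2}.
$$
The blocks of $g_\eta$ have ranks at most $r_j$. The Eckart–Young theorem then gives
$$
\mathbb E\,\mathcal R_n\le\frac{m+2}n,\qquad \mathbb E\,\mathcal O_n\le\frac{\sum_jr_jq_j+2}n .
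$$

Flipping one sign changes $f^*$ by at most $n^{-1/2}$ in $L^2$. The two laws of the sample then have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$. So any guess of $\eta_i$, in particular the sign of $\langle\hat f,e_i\rangle$, is wrong with probability at least $1/4$. It follows that $\mathbb E\|\hat f-g_\eta\|_\nu^2\ge m/(16n)$, and
$$
\mathbb E\|\hat f-f^*\|_\nu^2\ge\frac m{32n}-\frac1{n^2}\ge\frac m{64n}.
$$
This proves part 1.

For the lower bound in part 2, take $r_j=1$ in a block attaining $\Gamma$, and $r_j=0$ elsewhere. For the upper bound, Assumption 1 holds because $\|E_j(x)\|^2\le Cp_jq_j\le Cnw_j$. Clipping does not increase the error, and the exceptional event of Theorem 3 contributes at most $8B_\infty^2n^{-2}\le C\mathcal O_n$ to the risk. ∎

### A.3 Proof of Corollary 5

Here $N\le Cn^2$ and $w_j\le Cn$, so Assumption 1 holds. Every $F_j^*$ has rank at most $r$. Let $K$ be the least power of two that is at least $(n/r)^{1/(2\alpha+d)}$.

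The blocks with $2^a,2^{a'}\le K$ have total weight $\sum_jw_j\le CK^d\ln n$. The remaining Fourier coefficients have squared sum at most $K^{-2\alpha}$. Hence
$$
\mathcal R_n(f^*)\le K^{-2\alpha}+CrK^d\ln n/n ,
$$
and Theorem 3 gives the result. ∎

### A.4 Proof of Proposition 6

Work at time $T$ in the notation of Section 4.1. Put $K=AA^\top$, $W=(\Theta\Theta^\top)^{1/2}$ and $\lambda=e^{-\ell}$. By (13),
$$
0\preceq K^2-W^2=AA_0^\top A_0A^\top\preceq\lambda K .
$$
Thus $W^2\preceq K^2$, and $(K-\lambda I/2)^2\preceq W^2+\lambda^2I/4\preceq(W+\lambda I/2)^2$. Monotonicity of the square root gives $W\preceq K\preceq W+\lambda I$.

Let $\Theta^*=\Theta_{P_{\mathcal V}f^*}$. Block $j$ occurs $q_j$ times in the integral operator of the kernel, and $w_j\ge q_j$ times in $K$. By (B5),
$$
\|k_{A(T)}-k^*\|_{L^2(\nu\otimes\nu)}\le\|K-(\Theta^*\Theta^{*\top})^{1/2}\|_2\le\lambda\sqrt{\bar p}+\sqrt2\,\|f_T-f^*\|_\nu .
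$$
Since $\lambda\sqrt{\bar p}\le1/n$, the first claim follows from (4). The second follows from Proposition 11 and $M\le2\Upsilon n\mathcal R_n(f^*)$. ∎

### A.5 Proof of Proposition 7

We first show that, with the required probability,

1. $\sup_{g\in\mathcal G}\|g\|_n\le C$, and
2. $c\|g\|_\nu\le\|g\|_n\le C\|g\|_\nu$ whenever $\operatorname{rank}\Theta_g\le2M$.

Under (a), both follow from (B2), applied in an $L^2(\mu)$-orthonormal basis of $\mathcal V$.

Under (b), we have $\|g\|_\infty\le\sqrt b\,\|\Theta_g\|_1$ and $bM\zeta^2\le4\ell^2/\Upsilon$. So every $g\in\mathcal G$ is bounded by $1/\zeta$, and (11) gives the first claim. For the second, rescale $g$ so that $\|g\|_\nu=B_\infty/\sqrt{2bM}$. Then $[g]=g$. Apply Lemma 10 to the pair $(0,g)$, and note that its error term $C\zeta$ is at most $\|g\|_\mu/2$.

If $\Theta_f,\Theta_{f'}\in\mathcal C_M$, then $f'-f$ is uniformly within $1/n$ of a function covered by the second claim. For the uncorrected loss, the expression multiplied by $\kappa$ in (H1) is $\frac12\|f'-f\|_n^2$. Moreover, (10) and the first claim give
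$$
\|R(\Theta_f)-R(\Theta_{f'})\|_{(M)}\le C\|f'-f\|_n .
$$
This proves (H1) and (H2).

Similarly, $\|R(V)\|_{(M)}\le C\zeta+C\|f^*-f^\circ\|_n$. By (9) and Markov's inequality, $\|f^*-f^\circ\|_n\le C\sqrt{\Upsilon m/n}\le C\zeta$ with probability at least $1-\Upsilon^{-1}$. This proves (H3). The quantity $\Omega$ is again polynomial in $nN$, and we conclude as in Section 4.4. ∎

## Appendix B. Auxiliary Results

**(B1) Matrix Bernstein inequality** (Tropp, 2012, Theorem 6.2). Let $X_1,\dots,X_n$ be independent, centered, symmetric $d\times d$ matrices with $\mathbb EX_i^r\preceq\frac{r!}2K^{r-2}vI$ for all integers $r\ge2$. Then
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2}{2nv+2Kt}\Big).
$$

**(B2) Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq KI$ and $\mathbb EX_i=I$. Their average has spectrum in $[1/2,3/2]$ with probability at least $1-2de^{-n/(10K)}$.

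**(B3) Scalar Bernstein inequality.** The average of $n$ i.i.d. variables in $[0,K]$ with mean $a$ is within $a/2+CKu/n$ of $a$, with probability at least $1-2e^{-u}$.

**(B4) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\varphi$ be $\tau$-Lipschitz with $\varphi(0)=0$, let $r\ge1$, and let the $\eta_i$ be independent uniform signs. Then
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\varphi(g(x_i))-\mathbb E\varphi(g)\Big|^r\le(4\tau)^r\,\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\eta_ig(x_i)\Big|^r .
$$

**(B5) Matrix inequalities** (Bhatia, 1997). We have $|\langle X,Y\rangle|\le\sum_i\sigma_i(X)\sigma_i(Y)$. If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$. The Araki–Yamagami inequality states that $\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_2\le\sqrt2\|X-Y\|_2$.
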